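# The Value of Tensor Order in Multi-order Factor Models with Unrestricted Local Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global loadings of a Gaussian multi-order tensor factor model when the covariance within each thread is unrestricted. Local factors may be of any number and strength, and errors are measured relative to the thread's own covariance. Consider an order-$K$ thread with modes of size $q$, hence $p=q^K$ entries, and fixed canonical correlations with other threads of no larger size. Treating it as a vector gives squared error $p/T$ from $T$ observations. We show that the minimax rate is $q/T$ when $T/p$ stays above one, and that no estimator is uniformly consistent when $T/p$ stays below one. For every $D\le q$ we construct an estimator with cost $p^{O(D)}$ and squared error $p/(D^{K-1}T)$, free of logarithms and condition numbers. The threshold of high-dimensional canonical correlation analysis therefore disappears for tensor threads, in polynomial time. A reduction from random multilinear equations, supported by a low-degree bound, shows that this trade-off is conditionally optimal up to logarithms. Under that hardness assumption, tensor structure is worth any constant factor in polynomial time but no power of the dimension, even for matrices.

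*Keywords and phrases:* canonical correlation; global factors; Hilbert function; minimax rate; statistical–computational gap; tensor time series.

*MSC subject classification:* 62H25, 62M10, 62C20.

## 1 Introduction

Large collections of time series often come in groups that move together. Multilevel factor models describe this through global factors, which link the groups, and local factors, which do not (Choi et al., 2018; Andreou et al., 2019). When the observations are arrays, tensor factor models use Kronecker-structured loadings to reduce the number of parameters (Chen et al., 2022; Han et al., 2024).

Cen (2025) joined the two ideas in the multi-order tensor factor model. Its groups, called threads, may have different tensor orders, and its global factors need only be correlated across threads. The global loadings are identified from cross-thread covariances, a step that uses nothing about the dependence inside a thread. The estimation theory is more restrictive. It requires pervasive factors, a fixed number of local factors, orthogonal global and local loadings, and weakly correlated noise. The resulting rate, $1/T$, is the same for every tensor order. The same rate appears for strong factors in the multilevel matrix model of Liu et al. (2026).

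Unrestricted dependence within groups is the setting of canonical correlation analysis (CCA), which is well understood for vectors (Ma and Li, 2020). Suppose that two groups have dimensions $c_1T$ and $c_2T$, with $c_1+c_2<1$. A canonical correlation $\rho$ then produces a sample outlier only if

$$\rho^2>\Big\{\frac{c_1c_2}{(1-c_1)(1-c_2)}\Big\}^{1/2};\tag{1.1}$$

see Bao et al. (2019). Below this threshold the sample canonical correlations support no consistent test (Johnstone and Onatski, 2020). Above it the sample canonical variables remain inconsistent (Bykhovskaya and Gorin, 2023). Du et al. (2026) give related spectral results for two views.

This leaves a basic question. If cross-thread correlation is the only thing that distinguishes a global factor, how much is gained by knowing that a thread is a tensor? The difficulty is that the nuisance must be removed by whitening, and whitening by a general covariance matrix destroys Kronecker structure. Unfoldings are then no longer of low rank. The natural weighted least squares problem is NP-hard even for rank-one matrices (Gillis and Glineur, 2011).

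We answer the question for every computational budget. For a thread with mode sizes $p_{m,1}\ge\dots\ge p_{m,K_m}$ and $p_m$ entries, define

$$w_m(D):=p_{m,1}\prod_{k=2}^{K_m}\Big(1+\frac{p_{m,k}}{D}\Big).\tag{1.2}$$

This is of order $p_m$ at $D=1$ and of order $p_{m,1}$ at $D=p_{m,2}$. For fixed canonical correlations, our contributions are as follows.

1. An estimator with cost $p_m^{O(D)}$ has squared error $O_P\{w_m(D)/T\}$, uniformly over all within-thread covariance matrices and with serial dependence allowed (Theorem 1). No condition like (1.1) is needed.
2. The rate $p_{m,1}/T$ is minimax optimal, and uniformly consistent estimation is impossible if $T/p_m$ stays below one (Theorem 2).
3. An estimator with squared error below a small multiple of $J/T$ detects a planted solution of $J$ random multilinear equations (Theorem 3). Polynomials of degree $2D$ fail at that task when $J\ll w_m(D)$ (Claim 6).

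These three statements are unconditional. The conclusion that no algorithm improves on (1.2) by more than logarithms rests on a hardness assumption, stated as Assumption 4. Table 1 places the model among earlier ones.

**Table 1.** Settings of related work.

| Work | Tensor order | Covariance within a thread |
|---|---|---|
| Choi et al. (2018); Andreou et al. (2019) | 1 | Few factors, weakly correlated noise |
| Cen (2025) | Heterogeneous | As above, with orthogonal loadings |
| Ma and Li (2020); Bykhovskaya and Gorin (2023) | 1 | Unrestricted |
| This paper | Heterogeneous | Unrestricted |

The upper bound starts from a quantity that whitening preserves: the dimension of the span of the $j$th tensor powers of the admissible loadings. This is the Hilbert function of the parameter set. Our main technical result, Lemma 2, bounds the relevant random matrix using these dimensions alone.

Several ideas are borrowed.

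- The estimator is a sum-of-squares relaxation (Lasserre, 2001), analyzed in the way surveyed by Raghavendra et al. (2018).
- Spans of tensor powers were used by Barvinok (2002) to approximate maxima, and by Johnston et al. (2023) to find low-rank elements of subspaces.
- Under white noise, computational gaps and time–accuracy trade-offs are known for order three and above (Zhang and Xia, 2018; Wein et al., 2019; Hastings, 2020). The last of these papers also uses raising and lowering operators.
- Hsieh and Kothari (2022) found the analogue of (1.2) for refuting random polynomial systems.
- Our low-degree calculation follows Bandeira et al. (2020). Negatively spiked models were used to give evidence of hardness for sparse regression by Kelner et al. (2024) and Buhai et al. (2024).

To our knowledge, both the guarantee for every covariance matrix and the matching reduction are new.

Section 2 presents the model and the estimator, and Section 3 the assumptions and main results. Section 4 treats factor numbers, weak correlations and the hardness assumption. Section 5 concludes, and the supplement contains all proofs.

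*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j$ for the $j$th largest singular value, and $\preceq$ for the semidefinite order. Tensors are identified with their vectorizations. A standard Gaussian matrix has independent $N(0,1)$ entries. Cost counts real arithmetic operations, and a semidefinite program or eigendecomposition is charged a polynomial in its size.

## 2 Multi-order Models with Unrestricted Local Components

### 2.1 Model setup

For $m=1,\dots,M$ and $t=1,\dots,T$, we observe a centered tensor of size $p_{m,1}\times\dots\times p_{m,K_m}$,

$$\mathcal X_t^{(m)}=\mathcal G_t^{(m)}\times_{k=1}^{K_m}\mathbf A_{m,k}+\mathcal E_t^{(m)}.\tag{2.1}$$

Each $\mathbf A_{m,k}$ has full column rank $r_{m,k}$. The remainder $\mathcal E_t^{(m)}$ contains both the local component and the noise. The numbers $M\ge2$, $K_m$ and $r_{m,k}$ are fixed, and everything else may vary with $T$.

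Put $\mathbf x_t^{(m)}=\mathrm{vec}(\mathcal X_t^{(m)})$, $\mathbf A_m=\otimes_k\mathbf A_{m,k}$ and $r_m=\prod_kr_{m,k}$. Let $\boldsymbol\Sigma_{mn}=\mathrm{Cov}(\mathbf x_t^{(m)},\mathbf x_t^{(n)})$, and suppose that $\boldsymbol\Sigma_m:=\boldsymbol\Sigma_{mm}$ is nonsingular.

**Assumption 1 (Identification).** For $n\ne m$, the remainder $\mathcal E_t^{(m)}$ is uncorrelated with $\mathcal X_t^{(n)}$.

This follows from Assumptions 1(b) and 5(a) of Cen (2025). It gives

$$\mathcal C_m:=\sum_{n\ne m}\mathrm{col}(\boldsymbol\Sigma_{mn})\subseteq\mathrm{col}(\mathbf A_m).$$

Our target is this *global loading space*, whose dimension we denote by $s_m$. It equals $\mathrm{col}(\mathbf A_m)$ when every nonzero combination of the global factors is correlated with some other thread. Under the weaker rank condition in Theorem 1 of Cen (2025), the mode-$k$ fibers of its elements still span $\mathrm{col}(\mathbf A_{m,k})$.

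Fix $\lambda_m\ge0$, and put $\mathbf S_m=\boldsymbol\Sigma_m+\lambda_m\mathbf I$ and $\|\mathbf c\|_m=\|\mathbf S_m^{-1/2}\mathbf c\|$. The main case is $\lambda_m=0$. Positive values accommodate threads with $p_m>T$. The loss of an $s_m$-dimensional subspace $\widehat{\mathcal C}$ is its largest squared sine with $\mathcal C_m$:

$$\ell_m(\widehat{\mathcal C}):=\max_{\mathbf c\in\mathcal C_m,\ \|\mathbf c\|_m=1}\ \min_{\widehat{\mathbf c}\in\widehat{\mathcal C}}\|\widehat{\mathbf c}-\mathbf c\|_m^2.$$

Let $\overline\gamma_m$ and $\underline\gamma_m$ be the largest and smallest nonzero eigenvalues of

$$\sum_{n\ne m}\mathbf S_m^{-1/2}\boldsymbol\Sigma_{mn}\mathbf S_n^{-1}\boldsymbol\Sigma_{nm}\mathbf S_m^{-1/2},$$

with $\overline\gamma_m=0$ if $s_m=0$. Always $\overline\gamma_m\le M-1$. When $M=2$ and $\lambda_1=\lambda_2=0$, the eigenvalues are the squared canonical correlations.

**Remark 1 (Choice of loss).** For $\lambda_m=0$ we have $\|\mathbf c\|_m=\max_{\mathbf h\ne0}|\mathbf h^\top\mathbf c|/\mathrm{sd}(\mathbf h^\top\mathbf x_t^{(m)})$. The loss thus controls the estimated exposure of every linear combination of the entries, relative to the variability of that combination. This includes combinations that hedge out the local factors. If the eigenvalues of $\boldsymbol\Sigma_m$ range from order one to order $p_m$, as with pervasive factors, a Euclidean rate $1/T$ guarantees only $\ell_m=O_P(p_m/T)$. Conversely, our bounds do not imply that Euclidean rate.

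### 2.2 Estimation of the global loading space

We take $r_m$ and $s_m$ as given until Section 4.1. Fix $\varepsilon\in(0,1)$ and an integer $D\ge1$.

*Whitening.* Let $I_0$ consist of the first $T_0=\lfloor(1-\varepsilon/2)T\rfloor$ dates. Let $I_1$ and $I_2$ be subsequent blocks of length $T_1=\lfloor\varepsilon T/8\rfloor$, each preceded by a gap of length $T_1$. Write $\widehat{\boldsymbol\Sigma}_{mn}^{(b)}$ for the average of $\mathbf x_t^{(m)}\mathbf x_t^{(n)\top}$ over $I_b$, and define

$$\widehat{\mathbf S}_m=\widehat{\boldsymbol\Sigma}_{mm}^{(0)}+\lambda_m\mathbf I,\qquad
\mathbf Y_{mn}^{(b)}=\widehat{\mathbf S}_m^{-1/2}\widehat{\boldsymbol\Sigma}_{mn}^{(b)}\widehat{\mathbf S}_n^{-1/2},\qquad
\mathbf Y_m=\sum_{n\ne m}\mathbf Y_{mn}^{(1)}\mathbf Y_{mn}^{(2)\top}.$$

The matrix $\mathbf Y_m$ is a whitened, split-sample version of the cross-thread matrix of Cen (2025), formed without unfolding. Let $\mathcal V_m$ be the image under $\widehat{\mathbf S}_m^{-1/2}$ of all sums of $r_m$ rank-one tensors. This set contains $\widehat{\mathbf S}_m^{-1/2}\mathrm{col}(\mathbf A_m)$.

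*Relaxed least squares.* This step takes a set $\mathcal V\subseteq\mathbb R^p$, an integer $r$ and a $p\times p$ matrix $\mathbf Y$. Let $\mathbf U,\mathbf V$ be $p\times r$ matrices of indeterminates. Consider a linear functional $\widetilde{\mathbb E}$ on polynomials in $(\mathbf U,\mathbf V)$ of degree at most $8D$. Call it *feasible at level $\tau$* if $\widetilde{\mathbb E}1=1$ and the following hold whenever the degrees permit:

- **(F1)** $\widetilde{\mathbb E}f=0$ if $f$ vanishes at all $(\mathbf U,\mathbf V)$ whose columns lie in $\mathcal V$;
- **(F2)** $\widetilde{\mathbb E}\{(\mathbf V^\top\mathbf V-\mathbf I)f\}=0$ for all $f$;
- **(F3)** $\widetilde{\mathbb E}f^2\ge0$ and $\widetilde{\mathbb E}\{(\tau-\|\mathbf Y-\mathbf U\mathbf V^\top\|_F^2)f^2\}\ge0$ for all $f$.

Find by bisection the smallest nonnegative multiple $\tau$ of $T^{-2}$ that admits a feasible functional. For any such functional, return

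$$\widehat{\boldsymbol\Theta}=\widetilde{\mathbb E}(\mathbf U\mathbf V^\top).\tag{2.2}$$

*The estimator.* Let $\widehat{\boldsymbol\Theta}_m$ be the output for $(\mathcal V_m,r_m,\mathbf Y_m)$. Define $\widehat{\mathcal C}_m$ as $\widehat{\mathbf S}_m^{1/2}$ times the span of its $s_m$ leading left singular vectors.

The polynomials in (F1) form the kernel of an explicit linear map, namely substitution of the rank-one parametrization. Feasibility is therefore a semidefinite program of size $p_m^{O(D)}$. Every $\tau\ge\|\mathbf Y_m\|_F^2$ is feasible, by taking $\mathbf U=0$, so the bisection adds only a logarithmic factor.

**Remark 2 (CP loadings).** The proofs use only that the columns of $\mathbf A_m$ are $r_m$ linearly independent rank-one tensors. All upper bounds thus also hold for global components of CP form.

## 3 Assumptions and Theoretical Results

### 3.1 Main assumptions

**Assumption 2 (Serial dependence).** The threads form a jointly stationary Gaussian process with the following properties.

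(a) There is a constant $L$ such that, for each $m$, the covariance matrix of $(\mathbf x_1^{(m)},\dots,\mathbf x_T^{(m)})$ lies between $L^{-1}\mathbf I_T\otimes\boldsymbol\Sigma_m$ and $L\,\mathbf I_T\otimes\boldsymbol\Sigma_m$.

(b) The $\beta$-mixing coefficient of the joint process at lag $T_1$ tends to zero.

**Assumption 3 (Sample size).** Let $d_m=\mathrm{tr}(\boldsymbol\Sigma_m\mathbf S_m^{-1})$. For each $m$, either $p_m\le(1-\varepsilon)T$ or $d_m=o(T)$.

Assumption 2(a) limits persistence over time and places no restriction on $\boldsymbol\Sigma_m$. Independent observations satisfy Assumption 2 with $L=1$. In Assumption 3, $d_m$ equals $p_m$ when $\lambda_m=0$ and decreases as $\lambda_m$ grows. We write $d_*=\max\{1,d_1,\dots,d_M\}$, so that $d_*\le T$ for large $T$.

### 3.2 Theoretical results

**Theorem 1 (Accuracy at a given cost).** *Let Assumptions 1–3 hold, and fix $\delta>0$ and a thread with $s_m\ge1$. There is a constant $C$, depending only on $(\delta,\varepsilon,L,M,K_m,r_m)$, such that for any $1\le D\le p_{m,1}$, with probability at least $1-\delta-o(1)$,*

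$$\ell_m(\widehat{\mathcal C}_m)\le C\,\frac{w_m(D)}{T}\cdot\frac{\overline\gamma_m+d_*/T}{\underline\gamma_m^2}.$$

When $\underline\gamma_m$ is bounded away from zero, the rate is $w_m(D)/T$, whatever the orders of the other threads. For $K_m\ge2$, the choice $D=p_{m,2}$ gives $p_{m,1}/T$.

Now take $p_m/T\to c_m\in(0,1)$ for all $m$, as in (1.1). For a thread with $K_m\ge2$ and large $T$,

$$w_m(D)/T\le2^{K_m-2}\big(1/p_{m,2}+1/D\big).$$

Suppose that two of its modes grow. Then for every fixed nonzero correlation, any prescribed accuracy and confidence are reached with a constant $D$, hence in polynomial time. Any sequence $D\to\infty$ gives consistency.

For the lower bounds, let $\mathcal P(\rho)$ be the following subclass. Observations are Gaussian and independent over time, $M=2$, the second thread is a scalar, and $r_1=1$. The canonical correlation is $\rho$, with $0<\rho^2\le1/2$, and $\boldsymbol\Sigma_1$ is arbitrary. We take $\lambda_1=\lambda_2=0$. Appending independent noise to the second thread, or adding independent threads, leaves the lower bounds valid. With $c_0=1/19200$, put

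$$\psi_J^2:=c_0\min\Big\{1,\frac{J}{T\rho^2}\Big\}.$$

**Theorem 2 (Statistical limits).**

*(a) If $p_{1,1}\ge200$, every estimator has $\ell_1>\psi^2_{p_{1,1}}$ with probability at least $7/8$ under some member of $\mathcal P(\rho)$.*

*(b) If $p_1\to\infty$ and $T\le(1-\varepsilon)p_1$, every estimator has $\ell_1>c_\varepsilon$ with probability at least $1/2-o(1)$ under some member of $\mathcal P(\rho)$. Here $c_\varepsilon>0$ depends only on $\varepsilon$.*

For fixed $\rho$, the minimax rate is therefore of order one when $T/p_1$ stays below one, and of order $p_{1,1}/T$ when it stays above one. A vector thread needs $T/p_1\to\infty$ for consistency. A thread with two growing modes needs only that $T/p_1$ stay above one.

We next ask whether the cost in Theorem 1 is necessary. In the *planted equations problem*, one observes $\mathbf B\in\mathbb R^{J\times p_1}$ and tests the following hypotheses.

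- Under $H_0$, the matrix $\mathbf B$ is standard Gaussian.
- Under $H_1$, one draws $\mathbf a=\otimes_k\mathbf a_k$ with independent uniform unit vectors $\mathbf a_k\in\mathbb R^{p_{1,k}}$. Given $\mathbf a$, the rows of $\mathbf B$ are independent $N(0,\mathbf I-\mathbf a\mathbf a^\top)$.

Under $H_1$, the $J$ multilinear equations $\mathbf B\mathbf a=0$ have a planted solution. The *advantage* of a test is its power minus its size.

**Theorem 3 (Reduction).** *Let $p_1\to\infty$ and $200\le J<p_1$. Suppose that an estimator has $\ell_1\le\psi_J^2$ with probability at least $3/4$ throughout $\mathcal P(\rho)$. It may be given $\boldsymbol\Sigma_1$ and $\rho$, and its output need not have Kronecker structure. Then one call to the estimator, together with a number of operations polynomial in $p_1$ and $T$, yields a test for the planted equations problem with advantage at least $1/2-o(1)$.*

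**Assumption 4 (Hardness of planted equations).** There is a constant $b>0$, depending only on $K_1$, with the following property. Along any sequence with $p_1\to\infty$ and $p_{1,1}\le J\le w_1(D)/\log^bp_1$, no randomized test of cost $p_1^{O(D)}$ maintains advantage $1/3$.

This assumption is unproved, and Section 4.3 gives the evidence for it. It is used only in the next statement.

**Corollary (Optimality of the trade-off).** *Let Assumption 4 hold, with $p_1\to\infty$ and $T\le p_1^{O(1)}$. No estimator of cost $p_1^{O(D)}$ satisfies*

$$\ell_1\le\frac{c_0}{2}\min\Big\{1,\frac{w_1(D)}{T\rho^2\log^bp_1}\Big\}$$

*with probability at least $3/4$ throughout $\mathcal P(\rho)$.*

For a $q\times q$ matrix thread, the minimax rate is $q/T$, whereas the conditional polynomial-time rate is $q^2/T$ up to logarithms. This gap is caused by the nuisance covariance. If that covariance were known and separable, whitening would preserve rank and a singular value decomposition would suffice.

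## 4 Further Discussion

### 4.1 Estimation of the number of factors

Upper bounds on the $r_{m,k}$ suffice to compute $\widehat{\boldsymbol\Theta}_m$, because loading matrices can be enlarged by columns whose factors are zero. To estimate $s_m$, let $\widehat s_m$ count the singular values of $\widehat{\boldsymbol\Theta}_m$ that exceed a level $\xi$.

**Theorem 4.** *Let Assumptions 1–3 hold and $1\le D\le p_{m,1}$. Suppose that $\{w_m(D)/T\}^{1/2}=o(\xi)$, and that either $s_m=0$ or $\xi=o(\underline\gamma_m)$. Then $\mathbb P(\widehat s_m=s_m)\to1$.*

### 4.2 Vanishing cross-thread correlation

With a single canonical correlation, Theorem 1 has the optimal dependence on $\rho$ whenever $\rho^2\gtrsim d_*/T$. For smaller $\rho$, it helps to use the structure of all threads.

Let $\mathbf Y$ have off-diagonal blocks $\mathbf Y_{mn}^{(1)}$ and zero diagonal blocks. Apply (2.2) with $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_M$ and $r=\sum_nr_n$, at cost $(\sum_np_n)^{O(D)}$. Define $\widetilde{\mathcal C}_m$ as $\widehat{\mathbf S}_m^{1/2}$ times the span of the $s_m$ leading left singular vectors of the $m$th block row of the output.

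**Theorem 5.** *Let Assumptions 1–3 hold, with $s_m\ge1$ and $1\le D\le\max_np_{n,1}$. With probability at least $1-\delta-o(1)$,*

$$\ell_m(\widetilde{\mathcal C}_m)\le C\,\frac{\sum_nw_n(D)}{T\underline\gamma_m},$$

*where $C$ depends only on $\delta$, $\varepsilon$, $L$, $M$ and the $K_n,r_n$.*

For two threads of the same shape, this matches the lower bounds over the whole range $0<\rho^2\le1/2$.

### 4.3 Evidence for Assumption 4

Hsieh and Kothari (2022) consider random equations of degree $K$ in $q$ unknowns. They show that sum-of-squares of degree $D$ refutes systems with order $q^K/D^{K-1}$ equations, and they give low-degree evidence that this is nearly optimal. The next claim supplies such evidence for the exact problem used here.

**Claim 6.** *If $p_{1,1}\le J\le2^{-K_1}w_1(D)$, every polynomial $f(\mathbf B)$ of degree at most $2D$ satisfies*

$$(\mathbb E_{H_1}f)^2\le\{1+2^{K_1}J/w_1(D)\}\,\mathbb E_{H_0}f^2.$$

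Multiplying $D$ by $u\ge1$ reduces $w_1(D)$ by a factor of at most $u^{K_1-1}$. Take $b>2(K_1-1)$ in Assumption 4. The factor in braces then tends to one even at degree $D\log^2p_1$. The assumption is thus the usual low-degree prediction for this problem (Kunisky et al., 2019).

## 5 Conclusion

Tensor structure keeps its full effect on the minimax rate when the local component is unrestricted, provided that there are more dates than entries by a fixed proportion. At cost $p_m^{O(D)}$, the attainable effective number of loading parameters is $w_m(D)$. Under Assumption 4, this cannot be improved beyond logarithms.

The theory is Gaussian and concerns loadings rather than factor paths. The semidefinite programs are large, and we report no numerical study. Natural next steps are to find a faster implementation and to derive Assumption 4 from a more established hardness assumption.

## S1 Proofs of Theorems and Auxiliary Results

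### S1.1 Lemmas and their proofs

For a set $\mathcal V\subseteq\mathbb R^p$, let $\mathbf P_j$ be the orthogonal projector onto $\mathrm{span}\{\mathbf v^{\otimes j}:\mathbf v\in\mathcal V\}$. Let $H(j)$ be its rank, with $H(0)=1$. Equivalently, $H(j)$ is the dimension of the space of forms of degree $j$ restricted to $\mathcal V$.

**Lemma 1 (Dimension count).** *Let $\mathcal V$ be any linear image of the set of sums of $R$ rank-one tensors of size $q_1\times\dots\times q_K$. For $0\le j\le D$,*

$$j!\,H(j)\le(R^Ke^{K-1})^D\Big\{(q_1+D)\prod_{k=2}^K(1+q_k/D)\Big\}^j.$$

*Proof.* An element $\mathbf v$ of $\mathcal V$ is a multilinear function of $K$ matrices of sizes $q_k\times R$. Hence $\mathbf v^{\otimes j}$ is a tensor-valued polynomial, homogeneous of degree $j$ in each matrix. Its values lie in the span of its coefficients, so

$$H(j)\le\prod_{k=1}^K\binom{Rq_k+j-1}{j}\le\prod_{k=1}^K\frac{R^j(q_k+D)^j}{j!}.$$

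Apply $D^j/j!\le e^D$ to the factors with $k\ge2$. ∎

**Lemma 2 (Compressed powers of a Gaussian matrix).** *Let $\mathcal V\subseteq\mathbb R^p$, $\kappa\ge1$ and $w\ge D$. Suppose that $j!H(j)\le\kappa^Dw^j$ for $0\le j\le D$. If $\mathbf Z$ is a $p\times p$ standard Gaussian matrix, then*

$$\mathbb E\|\mathbf P_D\mathbf Z^{\otimes D}\mathbf P_D\|^{1/D}\le12\kappa^3\sqrt w.$$

*Proof.* The range of $\mathbf P_j$ consists of symmetric tensors. Its entries are therefore unchanged by permuting the row indices, or the column indices. Since $\mathbf v^{\otimes(i+j)}=\mathbf v^{\otimes i}\otimes\mathbf v^{\otimes j}$, we also have

$$\mathbf P_{i+j}\preceq\mathbf P_i\otimes\mathbf P_j,\qquad\text{and hence}\qquad0\preceq\mathrm{Tr}_s\mathbf P_j\preceq H(s)\mathbf I.\tag{S.1}$$

Here $\mathrm{Tr}_s$ is the partial trace over $s$ tensor factors.

We work with tensor-valued polynomials in $\mathbf Z$, with the inner product of $L^2$ and its norm $\|\cdot\|_2$. Let $\partial_{ab}$ be differentiation in $Z_{ab}$. Its adjoint is $\partial_{ab}^*=Z_{ab}-\partial_{ab}$. Operators of the same kind commute, and

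$$\partial_{ab}\partial_{cd}^*=\partial_{cd}^*\partial_{ab}+1\{a=c,\ b=d\}.\tag{S.2}$$

If $f$ has degree at most $N$, its Hermite expansion gives $\sum_{a,b}\|\partial_{ab}f\|_2^2\le N\|f\|_2^2$. For multi-indices $\mathbf a,\mathbf b$ of equal length, put $\partial_{\mathbf{ab}}=\prod_i\partial_{a_ib_i}$, and define $\partial^*_{\mathbf{ab}}$ likewise.

*Step 1: raising and lowering.* Regard $(\partial^*_{\mathbf{ab}})$ and $(\partial_{\mathbf{ab}})$ as $p^j\times p^j$ matrices of operators. Set

$$\mathsf R_j=\mathbf P_j(\partial^*_{\mathbf{ab}})\mathbf P_j,\qquad\mathsf L_j=\mathbf P_j(\partial_{\mathbf{ab}})\mathbf P_j.$$

Let $f=\mathbf P_jf$ have degree at most $N$. Then

$$\|\mathsf R_jf\|_2^2=\sum_{\mathbf{a,b,c,d}}(\mathbf P_j)_{\mathbf{ac}}\langle f_{\mathbf b},\partial_{\mathbf{ab}}\partial^*_{\mathbf{cd}}f_{\mathbf d}\rangle.$$

Use (S.2) to move every derivative to the right. This produces one term for each partial matching between the $j$ derivatives and the $j$ adjoints. There are $\binom js^2s!$ matchings of size $s$. By the symmetry of $f$ and $\mathbf P_j$, each contributes

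$$\sum_{\mathbf h}\ \sum_{\mathbf{a,b,c,d}}(\mathrm{Tr}_s\mathbf P_j)_{\mathbf{ac}}\langle\partial_{\mathbf{cd}}f_{\mathbf{hb}},\ \partial_{\mathbf{ab}}f_{\mathbf{hd}}\rangle,$$

where $\mathbf h$ has length $s$ and the other indices now have length $j-s$.

Each side of the inner product runs over the full array of derivatives of $f$ of order $j-s$. That array has squared norm at most $N^{j-s}\|f\|_2^2$. By Cauchy–Schwarz and (S.1), the contribution is at most $H(s)N^{j-s}\|f\|_2^2$. Thus, for $j\le D$,

$$\|\mathsf R_jf\|_2^2\le\kappa^D\sum_s\binom js^2w^sN^{j-s}\|f\|_2^2\le\kappa^D(\sqrt w+\sqrt N)^{2j}\|f\|_2^2.\tag{S.3}$$

The adjoint of $\mathsf L_j$ is the operator $\mathsf R_j$ built from $\mathbf Z^\top$, and $\mathsf L_j$ does not increase the degree. By duality, (S.3) also holds for $\mathsf L_j$. Both bounds remain valid if $f$ carries additional tensor indices.

*Step 2: multiplication.* Put $\mathbf M=\mathbf P_D\mathbf Z^{\otimes D}\mathbf P_D$. Expand $\prod_{u=1}^D(\partial^*_{a_ub_u}+\partial_{a_ub_u})$ and again move the derivatives to the right. Each term has $s$ contracted pairs, $i$ adjoints and $j$ derivatives, with $2s+i+j=D$. The number of terms of this type is

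$$\binom{D}{2s,i,j}(2s-1)!!\le\binom{D}{2s,i,j}2^ss!.$$

Since $\mathbf P_D$ absorbs permutations, we may place the pairs at positions $(u,s+u)$ for $u\le s$, followed by the adjoints and then the derivatives. The pairs act as $\boldsymbol\iota\boldsymbol\iota^\top$, where $\boldsymbol\iota=\sum_{\mathbf h}\mathbf e_{\mathbf h}\otimes\mathbf e_{\mathbf h}$ and $\mathbf e_{\mathbf h}$ runs over the standard basis of $(\mathbb R^p)^{\otimes s}$.

By (S.1), we may insert $\mathbf P_s\otimes\mathbf P_s\otimes\mathbf P_i\otimes\mathbf P_j$ on both sides. The pairs then act with norm $\|(\mathbf P_s\otimes\mathbf P_s)\boldsymbol\iota\|^2=H(s)$. On the other positions, $\mathsf L_j$ acts first and $\mathsf R_i$ second. For $f$ of degree at most $N$, (S.3) therefore gives

$$\|\mathbf Mf\|_2\le\kappa^{2D}\sum_{2s+i+j=D}\binom D{2s,i,j}(2w)^s(\sqrt w+\sqrt N)^{i+j}\|f\|_2\le\{\kappa^2(4\sqrt w+2\sqrt N)\}^D\|f\|_2.$$

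The same bound holds for $\mathbf M^\top$.

*Step 3: moments.* Take $k=\lceil w/D\rceil$ and $N=kD$, so that $w\le N\le2w$. Start from each vector in an orthonormal basis of the range of $\mathbf P_D$, and apply $k$ alternating factors $\mathbf M,\mathbf M^\top$. All the resulting polynomials have degree at most $N$. Summing their squared norms gives

$$\mathbb E\|\mathbf M\|^{2k}\le\mathbb E\,\mathrm{tr}\{(\mathbf M^\top\mathbf M)^k\}\le H(D)(7\kappa^2\sqrt w)^{2N}.$$

Finally, $H(D)\le\kappa^Dw^D/D!\le\kappa^De^w$, so $H(D)^{1/(2N)}\le\sqrt{\kappa e}$. Take the $2N$th root and apply Jensen's inequality. ∎

**Lemma 3 (Error of relaxed least squares).** *Let $\mathcal V\subseteq\mathbb R^p$ be closed under scalar multiplication. Let $\mathcal V^+$ consist of sums of $r+1$ of its elements, and form $\mathbf P_D$ from $\mathcal V^+$. There is a seminorm $\nu$ on $\mathbb R^{p\times p}$, depending only on $\mathcal V^+$ and $D$, with the following properties.*

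*(a) $\nu(\boldsymbol\Xi)\le\|\mathbf P_D\boldsymbol\Xi^{\otimes D}\mathbf P_D\|^{1/D}$ for every $\boldsymbol\Xi$.*

*(b) Suppose that an $r$-dimensional subspace $\mathcal Q\subseteq\mathcal V$ contains the row and column spaces of $\boldsymbol\Theta$. Then, for every $\mathbf Y$, the output (2.2) satisfies*

$$\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F^2\le\max\{64r^2\nu(\mathbf Y-\boldsymbol\Theta)^2,\ 2T^{-2}\}.$$

*Proof.* Nonnegative univariate polynomials and nonnegative forms in two variables are sums of squares. In particular this holds, for $0\le\mu\le1$, for

$$\mu x^{2D}+(1-\mu)y^{2D}-\{\mu x+(1-\mu)y\}^{2D}\quad\text{and}\quad(2D-1)x^{2D}+y^{2D}-2Dx^{2D-1}y.\tag{S.4}$$

Call $\lambda>0$ admissible for $\boldsymbol\Xi$ if

$$\lambda^{2D}\|\mathbf u\|^{2D}\|\mathbf v\|^{2D}-(\mathbf u^\top\boldsymbol\Xi\mathbf v)^{2D}$$

agrees on $\mathcal V^+\times\mathcal V^+$ with a sum of squares of forms of bidegree $(D,D)$. Let $\nu(\boldsymbol\Xi)$ be the infimum of the admissible values. Homogeneity is clear.

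Suppose that $\lambda_i$ is admissible for $\boldsymbol\Xi_i$, $i=1,2$. Use the first form in (S.4) with $x=\mathbf u^\top\boldsymbol\Xi_1\mathbf v/\lambda_1$, $y=\mathbf u^\top\boldsymbol\Xi_2\mathbf v/\lambda_2$ and $\mu=\lambda_1/(\lambda_1+\lambda_2)$. This shows that $\lambda_1+\lambda_2$ is admissible for $\boldsymbol\Xi_1+\boldsymbol\Xi_2$, which is the triangle inequality.

(a) Put $\mathbf M=\mathbf P_D\boldsymbol\Xi^{\otimes D}\mathbf P_D$, $\bar{\mathbf u}=\mathbf u^{\otimes D}$ and $\bar{\mathbf v}=\mathbf v^{\otimes D}$. On $\mathcal V^+\times\mathcal V^+$ we have $(\mathbf u^\top\boldsymbol\Xi\mathbf v)^D=\bar{\mathbf u}^\top\mathbf M\bar{\mathbf v}$. The polynomial $\|\mathbf M\|^2\|\bar{\mathbf u}\|^2\|\bar{\mathbf v}\|^2-(\bar{\mathbf u}^\top\mathbf M\bar{\mathbf v})^2$ equals

$$\|\bar{\mathbf u}\|^2\,\bar{\mathbf v}^\top(\|\mathbf M\|^2\mathbf I-\mathbf M^\top\mathbf M)\bar{\mathbf v}+\{\|\bar{\mathbf u}\|^2\|\mathbf M\bar{\mathbf v}\|^2-(\bar{\mathbf u}^\top\mathbf M\bar{\mathbf v})^2\}.$$

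Both parts are sums of squares of the required bidegree, the second by Lagrange's identity.

(b) Let $\mathbf Q=(\mathbf q_1,\dots,\mathbf q_r)$ be an orthonormal basis of $\mathcal Q$, and put $\boldsymbol\Xi=\mathbf Y-\boldsymbol\Theta$. Evaluation at $(\mathbf U,\mathbf V)=(\boldsymbol\Theta\mathbf Q,\mathbf Q)$ is feasible at every level $\tau\ge\|\boldsymbol\Xi\|_F^2$. The selected level is therefore at most $\|\boldsymbol\Xi\|_F^2+T^{-2}$. Define the polynomials

$$\boldsymbol\Delta=\mathbf U\mathbf V^\top-\boldsymbol\Theta,\qquad a=\|\boldsymbol\Delta\|_F^2,\qquad b=2\langle\boldsymbol\Xi,\boldsymbol\Delta\rangle+T^{-2}.$$

By (F3), $\widetilde{\mathbb E}\{(b-a)f^2\}\ge0$. Since $a^{2D-1}$ is a sum of squares, $\widetilde{\mathbb E}a^{2D}\le\widetilde{\mathbb E}(a^{2D-1}b)$. The second form in (S.4) now gives

$$\widetilde{\mathbb E}a^{2D}\le\widetilde{\mathbb E}b^{2D}.\tag{S.5}$$

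Let $\mathbf u_i,\mathbf v_i$ be the columns of $\mathbf U,\mathbf V$. Write $\boldsymbol\Delta=\sum_{i=1}^{2r}\boldsymbol\alpha_i\boldsymbol\beta_i^\top$, where for $i\le r$

$$\boldsymbol\alpha_i=\mathbf q_i,\quad\boldsymbol\beta_i=\mathbf V\mathbf U^\top\mathbf q_i-\boldsymbol\Theta^\top\mathbf q_i,\qquad\boldsymbol\alpha_{r+i}=(\mathbf I-\mathbf Q\mathbf Q^\top)\mathbf u_i,\quad\boldsymbol\beta_{r+i}=\mathbf v_i.$$

Each product $\boldsymbol\alpha_i\boldsymbol\beta_i^\top$ has degree at most two. All these vectors lie in $\mathcal V^+$ when the columns of $\mathbf U,\mathbf V$ lie in $\mathcal V$. Moreover, $\sum_i\|\boldsymbol\alpha_i\|^2\|\boldsymbol\beta_i\|^2-a$ is a combination of the off-diagonal entries of $\mathbf V^\top\mathbf V$, with quadratic coefficients.

Let $\lambda$ be admissible for $\boldsymbol\Xi$. Apply the first form in (S.4) repeatedly, then (F1) and (F3), and finally (F2). This gives

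$$\widetilde{\mathbb E}\langle\boldsymbol\Xi,\boldsymbol\Delta\rangle^{2D}\le(2r)^{2D}\sum_i\widetilde{\mathbb E}(\boldsymbol\alpha_i^\top\boldsymbol\Xi\boldsymbol\beta_i)^{2D}\le(2r\lambda)^{2D}\,\widetilde{\mathbb E}\Big(\sum_i\|\boldsymbol\alpha_i\|^2\|\boldsymbol\beta_i\|^2\Big)^D=(2r\lambda)^{2D}\,\widetilde{\mathbb E}a^D.$$

Put $z=(\widetilde{\mathbb E}a^{2D})^{1/(2D)}$. Positivity on squares gives $\widetilde{\mathbb E}a^D\le z^D$. By (S.4) and (S.5),

$$z^{2D}\le2^{2D-1}\{(4r\lambda)^{2D}z^D+T^{-4D}\},$$

so $z\le\max\{64r^2\lambda^2,2T^{-2}\}$.

Finally, $\|\widetilde{\mathbb E}\boldsymbol\Delta\|_F^2\le\widetilde{\mathbb E}a\le z$. The second inequality holds because $x^{2D}$ minus any of its tangent lines is a sum of squares. Every polynomial used has degree at most $8D$. Let $\lambda$ decrease to $\nu(\boldsymbol\Xi)$. ∎

By Assumption 2(b), the joint law of the three blocks is within $o(1)$ in total variation of the product of their laws. We therefore treat the blocks as independent. For $b=1,2$, put

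$$\boldsymbol\Theta_{mn}=\widehat{\mathbf S}_m^{-1/2}\boldsymbol\Sigma_{mn}\widehat{\mathbf S}_n^{-1/2},\qquad\boldsymbol\Xi_{mn}^{(b)}=\mathbf Y_{mn}^{(b)}-\boldsymbol\Theta_{mn}.$$

Let $\mathbb E_0$ denote expectation given the block $I_0$.

**Lemma 4 (Sampling errors).** *Under Assumptions 2 and 3, there are constants $c,C>0$, depending only on $(\varepsilon,L)$, such that the event*

$$\Omega=\{c\,\mathbf S_m\preceq\widehat{\mathbf S}_m\preceq C\,\mathbf S_m\text{ for all }m\}$$

*has probability tending to one. Let $\nu$ be a seminorm on $\mathbb R^{p\times p}$ and let $\mathbf F,\mathbf F'$ be conformable matrices, all nonrandom given $I_0$. On $\Omega$,*

$$\mathbb E_0\nu(\mathbf F\boldsymbol\Xi_{mn}^{(b)}\mathbf F')\le\frac{C\|\mathbf F\|\|\mathbf F'\|}{\sqrt T}\,\mathbb E_0\nu(\mathbf Z),\qquad\mathbb E_0\|\boldsymbol\Xi_{mn}^{(b)}\|\le C\sqrt{d_*/T},$$

*where $\mathbf Z$ is an independent $p\times p$ standard Gaussian matrix.*

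*Proof.* We use two standard facts. First, enlarging the covariance of a centered Gaussian vector cannot decrease the expectation of a seminorm, by Jensen's inequality. Second, Chevet's inequality states that

$$\mathbb E\|\mathbf F\mathbf G\mathbf F'\|\le\|\mathbf F\|\|\mathbf F'\|_F+\|\mathbf F\|_F\|\mathbf F'\|$$

for standard Gaussian $\mathbf G$.

Let $\mathbf X_m$ be the data matrix of thread $m$ on one block, with dates as rows. Take an independent copy $(\mathbf X_m')_m$ of all these matrices, and put $\mathbf X_m^\pm=(\mathbf X_m\pm\mathbf X_m')/\sqrt2$. The plus and minus families are independent copies of the data, and

$$\mathbf X_m^\top\mathbf X_n-\mathbf X_m'^\top\mathbf X_n'=\mathbf X_m^{+\top}\mathbf X_n^-+\mathbf X_m^{-\top}\mathbf X_n^+.$$

Apply Jensen's inequality, and then the first fact twice, using Assumption 2(a). For any seminorm $\Phi$,

$$\mathbb E\Phi(\mathbf X_m^\top\mathbf X_n-\mathbb E\mathbf X_m^\top\mathbf X_n)\le2L\,\mathbb E\Phi(\boldsymbol\Sigma_m^{1/2}\mathbf G^\top\mathbf G'\boldsymbol\Sigma_n^{1/2}),\tag{S.6}$$

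where $\mathbf G,\mathbf G'$ are independent standard Gaussian matrices. This also holds when $m=n$.

On $\Omega$, the matrices $\mathbf J_m=\widehat{\mathbf S}_m^{-1/2}\boldsymbol\Sigma_m^{1/2}$ satisfy $\|\mathbf J_m\|\le C$ and $\|\mathbf J_m\|_F^2\le Cd_m$. Chevet's inequality gives $\mathbb E_0\|\mathbf G'\mathbf J_n^\top\|\le C\sqrt T$. Given $\mathbf G'$, the matrix $\mathbf F\mathbf J_m\mathbf G^\top\mathbf G'\mathbf J_n^\top\mathbf F'$ is Gaussian, with covariance at most

$$\|\mathbf F\mathbf J_m\|^2\,\|\mathbf G'\mathbf J_n^\top\mathbf F'\|^2\,\mathbf I.$$

The first bound follows from (S.6). Another application of Chevet's inequality gives $\mathbb E_0\|\mathbf J_m\mathbf G^\top\mathbf G'\mathbf J_n^\top\|\le C\sqrt{Td_*}$, which proves the second.

It remains to show that $\mathbb P(\Omega)\to1$. If $d_m=o(T)$, repeat the last calculation on $I_0$, with $n=m$ and with $\mathbf S_m$ in place of $\widehat{\mathbf S}_m$. This gives $\mathbb E\|\mathbf S_m^{-1/2}\widehat{\mathbf S}_m\mathbf S_m^{-1/2}-\mathbf I\|\to0$.

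If $p_m\le(1-\varepsilon)T$, let $\mathbf X=\mathbf X_m\boldsymbol\Sigma_m^{-1/2}$ on $I_0$. For a unit vector $\mathbf v$, the covariance of $\mathbf X\mathbf v$ lies between $L^{-1}\mathbf I$ and $L\mathbf I$. A union bound over $1/4$-nets gives $\|\mathbf X\|\le C_1\sqrt{T_0}$ with probability tending to one. Bounding the Gaussian density gives

$$\mathbb P(\|\mathbf X\mathbf v\|\le2\eta\sqrt{T_0})\le(2\eta\sqrt{eL})^{T_0}.$$

The unit sphere has an $(\eta/C_1)$-net with at most $(3C_1/\eta)^{p_m}$ points, and $p_m\le(1-\varepsilon/3)T_0$ for large $T$. For a small constant $\eta$, a union bound gives $\sigma_{p_m}(\mathbf X)\ge\eta\sqrt{T_0}$ with probability tending to one. Thus $\widehat{\boldsymbol\Sigma}_{mm}^{(0)}$ is within constant factors of $\boldsymbol\Sigma_m$, and adding $\lambda_m\mathbf I$ to both preserves this. ∎

For the lower bounds, write $p=p_1$. For a unit vector $\boldsymbol\theta\in\mathbb R^p$, let $\mathsf Q_{\boldsymbol\theta}$ be the law of $T$ independent pairs

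$$\mathbf z_t\sim N(0,\mathbf I_p),\qquad y_t\mid\mathbf z_t\sim N(\rho\,\boldsymbol\theta^\top\mathbf z_t,\ 1-\rho^2).$$

Since $\rho^2\le1/2$,

$$\mathrm{KL}(\mathsf Q_{\boldsymbol\theta},\mathsf Q_{\boldsymbol\theta'})\le T\rho^2\|\boldsymbol\theta-\boldsymbol\theta'\|^2.\tag{S.7}$$

For invertible $\mathbf F$, consider the two threads $\mathbf x_t=\mathbf F^{-1}\mathbf z_t$ and $y_t$. We have

$$\mathbf x_t=\mathbf F^{-1}\boldsymbol\theta\,(\boldsymbol\theta^\top\mathbf z_t)+\mathbf F^{-1}(\mathbf I-\boldsymbol\theta\boldsymbol\theta^\top)\mathbf z_t,$$

and the second term is independent of $y_t$. This model therefore belongs to $\mathcal P(\rho)$ whenever $\mathbf F^{-1}\boldsymbol\theta$ is a rank-one tensor. Since $\boldsymbol\Sigma_1^{-1}=\mathbf F^\top\mathbf F$, the line spanned by $\widehat{\mathbf a}$ has loss

$$\ell_1=\sin^2\angle(\mathbf F\widehat{\mathbf a},\boldsymbol\theta).\tag{S.8}$$

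**Lemma 5 (An unstructured direction).** *Let $200\le J\le p$ and $\zeta^2=32\psi_J^2$. For independent fair signs $\omega_1,\dots,\omega_{J-1}$, put*

$$\boldsymbol\theta=\Big(\sqrt{1-\zeta^2},\ \frac{\zeta\omega_1}{\sqrt{J-1}},\dots,\frac{\zeta\omega_{J-1}}{\sqrt{J-1}},\ 0,\dots,0\Big)^\top.$$

*Any nonzero $\widehat{\boldsymbol\theta}$ computed from a draw of $\mathsf Q_{\boldsymbol\theta}$ and independent randomness satisfies $\mathbb P\{\sin\angle(\widehat{\boldsymbol\theta},\boldsymbol\theta)\le2\psi_J\}\le1/8$.*

*Proof.* By (S.7), the mutual information between $\boldsymbol\theta$ and the data is at most $4T\rho^2\zeta^2\le J/150$.

Suppose that two possible values of $\boldsymbol\theta$ both have sine at most $2\psi_J$ with the same line. The sine between them is then at most $4\psi_J$. Their inner product is positive, so their squared distance is at most $32\psi_J^2=\zeta^2$. They consequently differ in at most a quarter of their signs. By Hoeffding's inequality, any fixed line succeeds with prior probability at most $e^{-(J-1)/8}$.

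Fano's inequality now bounds the success probability by $8(J/150+\log2)/(J-1)\le1/8$. ∎

### S1.2 Proofs of theorems

**Proof of Theorem 1.** Condition on $I_0$ and work on $\Omega$. Let $\boldsymbol\Theta_m=\sum_{n\ne m}\boldsymbol\Theta_{mn}\boldsymbol\Theta_{mn}^\top$. Its row and column spaces equal $\widehat{\mathbf S}_m^{-1/2}\mathcal C_m$, which lies in the $r_m$-dimensional subspace $\widehat{\mathbf S}_m^{-1/2}\mathrm{col}(\mathbf A_m)\subseteq\mathcal V_m$. By the Courant–Fischer formula, its nonzero eigenvalues lie between $c\underline\gamma_m$ and $C\overline\gamma_m$.

Let $\nu$ be the seminorm of Lemma 3. Lemma 1 applies to $\mathcal V_m^+$ with $R=r_m(r_m+1)$. Since $D\le p_{m,1}$, Lemma 2 applies with $w=2w_m(D)$ and a constant $\kappa$. By Lemma 3(a),

$$\mathbb E_0\nu(\mathbf Z)\le C\sqrt{w_m(D)}.$$

Next decompose

$$\mathbf Y_m-\boldsymbol\Theta_m=\sum_{n\ne m}\big\{\boldsymbol\Xi_{mn}^{(1)}\mathbf Y_{mn}^{(2)\top}+\boldsymbol\Theta_{mn}\boldsymbol\Xi_{nm}^{(2)}\big\}.$$

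Apply Lemma 4 to each term, conditioning also on $I_2$ for the first. We have $\|\boldsymbol\Theta_{mn}\|\le C\overline\gamma_m^{1/2}$ and $\mathbb E_0\|\mathbf Y_{mn}^{(2)}\|\le C(\overline\gamma_m+d_*/T)^{1/2}$. Hence

$$\mathbb E_0\nu(\mathbf Y_m-\boldsymbol\Theta_m)\le C\{(\overline\gamma_m+d_*/T)\,w_m(D)/T\}^{1/2}.$$

Markov's inequality and Lemma 3(b) give, with conditional probability at least $1-\delta$,

$$\|\widehat{\boldsymbol\Theta}_m-\boldsymbol\Theta_m\|_F^2\le C(\overline\gamma_m+d_*/T)\,w_m(D)/T.\tag{S.9}$$

The term $2T^{-2}$ has been absorbed, because $d_*w_m(D)\ge1$.

Let $\widehat{\boldsymbol\Pi}$ project onto the $s_m$ leading left singular vectors of $\widehat{\boldsymbol\Theta}_m$. Since $\boldsymbol\Theta_m$ has rank $s_m$, the Eckart–Young theorem gives

$$\|(\mathbf I-\widehat{\boldsymbol\Pi})\boldsymbol\Theta_m\|_F\le2\|\widehat{\boldsymbol\Theta}_m-\boldsymbol\Theta_m\|_F.$$

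Every unit vector in $\mathrm{col}(\boldsymbol\Theta_m)$ is thus within $2\|\widehat{\boldsymbol\Theta}_m-\boldsymbol\Theta_m\|_F/\sigma_{s_m}(\boldsymbol\Theta_m)$ of the range of $\widehat{\boldsymbol\Pi}$. On $\Omega$, the norms defined by $\mathbf S_m$ and $\widehat{\mathbf S}_m$ differ by constant factors. Therefore

$$\ell_m(\widehat{\mathcal C}_m)\le C\|\widehat{\boldsymbol\Theta}_m-\boldsymbol\Theta_m\|_F^2/\sigma_{s_m}^2(\boldsymbol\Theta_m).\tag{S.10}$$

Combining (S.9) and (S.10) proves the theorem. ∎

**Proof of Theorem 2.** (a) Take $\mathbf F=\mathbf I$ and $J=p_{1,1}$ in Lemma 5. A vector supported on the first $p_{1,1}$ coordinates occupies a single mode-1 fiber, so it is a rank-one tensor. The claim follows from (S.8), since the worst case is at least the average over the prior.

(b) Draw $\boldsymbol\theta$ uniformly from the coordinate vectors $\{\mathbf e_1,\mathbf e_2\}$. Independently draw a standard Gaussian $\mathbf G\in\mathbb R^{2\times(p-2)}$. For $h>0$, set

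$$\mathbf F=\begin{pmatrix}\mathbf I_2&-h\mathbf G\\0&\mathbf I_{p-2}\end{pmatrix}.$$

Then $\mathbf F^{-1}\boldsymbol\theta=\boldsymbol\theta$ is a rank-one tensor.

Split the matrix with rows $\mathbf z_t^\top$ into its first two columns $\mathbf Z_1$ and its remaining columns $\mathbf Z_2$. The data consist of $(y_t)$, $\mathbf Z_2$ and

$$\mathbf X_1=\mathbf Z_1+h\mathbf Z_2\mathbf G^\top.$$

For large $p$, the matrix $\mathbf Z_2$ has full row rank almost surely. Let $\boldsymbol\Pi$ project onto its kernel.

Given $(\boldsymbol\theta,\mathbf Z_1,\mathbf Z_2,(y_t))$, the matrix $\mathbf Z_2\mathbf G^\top$ is a nondegenerate Gaussian, independent of $\mathbf G\boldsymbol\Pi$. As $h\to\infty$, dropping $\mathbf Z_1$ from $\mathbf X_1$ therefore has a vanishing effect, in total variation, on the joint law of $\boldsymbol\theta$, the data and $\mathbf G\boldsymbol\Pi$. Once it is dropped, $\boldsymbol\theta$ is independent of the data and $\mathbf G\boldsymbol\Pi$. If $h$ grows fast enough, no function of the data and $\mathbf G\boldsymbol\Pi$ identifies $\boldsymbol\theta$ with probability above $1/2+o(1)$.

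Split an estimator as $\widehat{\mathbf a}=(\widehat{\mathbf a}_1,\widehat{\mathbf a}_2)\in\mathbb R^2\times\mathbb R^{p-2}$, and define

$$\mathbf u=(\mathbf Z_2\mathbf Z_2^\top)^{-1}\mathbf Z_2\widehat{\mathbf a}_2,\qquad\mathbf v=\widehat{\mathbf a}_1-\mathbf X_1^\top\mathbf u-h\mathbf G\boldsymbol\Pi\widehat{\mathbf a}_2.$$

The vector $\mathbf v\in\mathbb R^2$ is a function of the data and $\mathbf G\boldsymbol\Pi$. Direct substitution gives

$$\mathbf F\widehat{\mathbf a}=(\mathbf v+\mathbf Z_1^\top\mathbf u,\ \widehat{\mathbf a}_2).$$

Because $T\le(1-\varepsilon)p$, standard Gaussian singular value bounds give $\|\mathbf Z_1\|/\sigma_T(\mathbf Z_2)\le C_\varepsilon$ with probability tending to one. On that event, $\|\mathbf Z_1^\top\mathbf u\|\le C_\varepsilon\|\widehat{\mathbf a}_2\|$.

Suppose also that $\ell_1\le\eta^2$, and rescale so that $\|\mathbf F\widehat{\mathbf a}\|=1$. By (S.8), $\|\widehat{\mathbf a}_2\|\le\eta$. The coordinate of $\mathbf v$ selected by $\boldsymbol\theta$ has absolute value at least $\sqrt{1-\eta^2}-C_\varepsilon\eta$. The other has absolute value at most $(1+C_\varepsilon)\eta$. For a small constant $\eta$, the larger coordinate thus identifies $\boldsymbol\theta$. Hence $\mathbb P(\ell_1\le\eta^2)\le1/2+o(1)$ under the prior, and we take $c_\varepsilon=\eta^2$. ∎

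**Proof of Theorem 3.** *The test.* Given $\mathbf B$, draw $\boldsymbol\theta$ as in Lemma 5, and let $\boldsymbol\alpha\in\mathbb R^J$ consist of its first $J$ coordinates. Set

$$\mathbf W=\mathbf B+\tfrac14\boldsymbol\alpha\mathbf e_1^\top,\qquad\mathbf F=\begin{pmatrix}\mathbf W\\(pT)^{-1}\mathbf O^\top\end{pmatrix},$$

where $\mathbf O$ is an orthonormal basis of $\ker\mathbf W$, computed from $\mathbf W$ alone. Under either hypothesis, $\mathbf W$ has rank $J$ almost surely, so $\mathbf F$ is invertible.

Draw $(\mathbf z_t,y_t)_t$ from $\mathsf Q_{\boldsymbol\theta}$. Run the estimator on $(\mathbf F^{-1}\mathbf z_t,y_t)_t$, supplying $\rho$ and $\boldsymbol\Sigma_1=(\mathbf F^\top\mathbf F)^{-1}$. Reject $H_0$ if its output $\widehat{\mathbf a}$ satisfies

$$\sin\angle(\mathbf F\widehat{\mathbf a},\boldsymbol\theta)\le2\psi_J.$$

*Size.* Under $H_0$ and given $\boldsymbol\theta$, the matrix $\mathbf W$ is standard Gaussian plus a shift of Frobenius norm $1/4$. By Pinsker's inequality, removing the shift changes the rejection probability by at most $1/8$. Without the shift, $\mathbf F$ is independent of $\boldsymbol\theta$ and of the simulated pairs. Lemma 5 then applies to $\mathbf F\widehat{\mathbf a}$. The size is therefore at most $1/4$.

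*Power.* Under $H_1$, put $\mu=\mathbf e_1^\top\mathbf a$. This is a product of coordinates of $K_1$ uniform unit vectors, so $|\mu|^{-1}=O_P(\sqrt p)$. Since $\mathbf B\mathbf a=0$,

$$\frac4\mu\,\mathbf F\mathbf a=\boldsymbol\theta+\Big(0,\ \frac{4\,\mathbf O^\top\mathbf a}{\mu pT}\Big).$$Let $\boldsymbol\theta^*$ be this vector divided by its norm. Then $\|\boldsymbol\theta^*-\boldsymbol\theta\|=O_P\{1/(T\sqrt p)\}$.

The vector $\mathbf F^{-1}\boldsymbol\theta^*$ is proportional to $\mathbf a$, so $(\mathbf F,\boldsymbol\theta^*)$ defines a member of $\mathcal P(\rho)$. Its covariance matrix is exactly the one supplied to the estimator. Given $(\mathbf B,\mathbf a,\boldsymbol\theta)$, (S.7) shows that the simulated data are within $o_P(1)$ of this member in total variation.

By (S.8), $\sin\angle(\mathbf F\widehat{\mathbf a},\boldsymbol\theta^*)\le\psi_J$ with probability at least $3/4-o(1)$. Since $\psi_J^2\ge c_0/T$, we also have $\|\boldsymbol\theta^*-\boldsymbol\theta\|=o_P(\psi_J)$. The power is thus at least $3/4-o(1)$. ∎

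**Proof of the Corollary.** Here $p_{1,1}\ge p_1^{1/K_1}\to\infty$. Let $J=\lfloor w_1(D)/\log^bp_1\rfloor$. If $J<p_{1,1}$, apply Theorem 2(a). Otherwise $200\le J<p_1$ for large $p_1$, because $w_1(D)\le2^{K_1-1}p_1$. The asserted accuracy is then at most $\psi_J^2$, and Theorem 3 contradicts Assumption 4. ∎

**Proof of Theorem 4.** The proof of (S.9) also covers $s_m=0$. Since $\overline\gamma_m\le M-1$ and $d_*\le T$, it gives $\|\widehat{\boldsymbol\Theta}_m-\boldsymbol\Theta_m\|=o_P(\xi)$. The matrix $\boldsymbol\Theta_m$ has rank $s_m$, and on $\Omega$ its nonzero singular values are at least $c\underline\gamma_m$. Weyl's inequality finishes the proof. ∎

**Proof of Theorem 5.** Let $\boldsymbol\Theta$ have off-diagonal blocks $\boldsymbol\Theta_{mn}$ and zero diagonal blocks. Its row and column spaces lie in the $r$-dimensional subspace $\prod_n\widehat{\mathbf S}_n^{-1/2}\mathrm{col}(\mathbf A_n)\subseteq\mathcal V$.

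The set $\mathcal V^+$ is a product of sets covered by Lemma 1. Let $H_n$ be their Hilbert functions. A form on a product is a sum of products of forms on its factors, so

$$j!\,H(j)\le\sum_{j_1+\dots+j_M=j}\binom{j}{j_1,\dots,j_M}\prod_nj_n!\,H_n(j_n).$$

For thread $n$, the quantity in braces in Lemma 1 is at most $2w_n(D)$ if $D\le p_{n,1}$. Otherwise it is at most $2^{K_n}D$. Since $D\le\sum_nw_n(D)$, Lemma 2 applies with $w=C\sum_nw_n(D)$ and a constant $\kappa$.

Apply Lemma 4 to each block of $\mathbf Y-\boldsymbol\Theta$, taking $\mathbf F$ and $\mathbf F'^\top$ to be coordinate embeddings. Lemma 3 and Markov's inequality give

$$\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F^2\le C\sum_nw_n(D)/T$$

with the stated probability. The $m$th block row of $\boldsymbol\Theta$ has column space $\widehat{\mathbf S}_m^{-1/2}\mathcal C_m$, and its nonzero squared singular values are at least $c\underline\gamma_m$. The argument for (S.10), applied to this block row, gives the result. ∎

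### S1.3 Proof of the claim

**Proof of Claim 6.** Let $h_{\boldsymbol\mu}$ be the orthonormal Hermite polynomials under $H_0$. By Cauchy–Schwarz, it suffices to bound

$$\sum_{|\boldsymbol\mu|\le2D}(\mathbb E_{H_1}h_{\boldsymbol\mu})^2=\mathbb E_{\mathbf a,\mathbf a'}\sum_{|\boldsymbol\mu|\le2D}\mathbb E(h_{\boldsymbol\mu}\mid\mathbf a)\,\mathbb E(h_{\boldsymbol\mu}\mid\mathbf a'),\tag{S.11}$$

where $\mathbf a'$ is an independent copy of $\mathbf a$.

For one row $\mathbf b$ of $\mathbf B$, the Hermite generating function has expectation

$$\mathbb E\{\exp(\mathbf s^\top\mathbf b-\|\mathbf s\|^2/2)\mid\mathbf a\}=\exp\{-(\mathbf s^\top\mathbf a)^2/2\}.$$

Put $x=(\mathbf a^\top\mathbf a')^2$. Comparing coefficients shows that, for one row, odd degrees contribute nothing to the inner sum in (S.11). Degree $2d$ contributes $\binom{2d}d4^{-d}x^d$, which is the $d$th term of the power series of $(1-x)^{-1/2}$. For $J$ independent rows, the series is $(1-x)^{-J/2}$.

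Inserting the moments of the uniform distribution on each sphere, (S.11) equals

$$\sum_{d=0}^D\ \prod_{i=0}^{d-1}\Big\{\frac{J+2i}{2i+2}\prod_{k=1}^{K_1}\frac{2i+1}{p_{1,k}+2i}\Big\}.$$

Since $J\ge p_{1,1}$ and $i<D$, each factor in braces is at most

$$\frac J{p_{1,1}}\prod_{k=2}^{K_1}\frac{2D}{p_{1,k}+D}=\frac{2^{K_1-1}J}{w_1(D)}\le\frac12.$$

Summing the geometric series gives the bound $1+2^{K_1}J/w_1(D)$. ∎
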